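# A Square-Root Law for Mean Estimation by Model Propagation over the Best Similarity Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model propagation lets agents improve their personalized models by smoothing them over a similarity graph. We ask how accurate it can be when the graph and the confidence values are chosen optimally. We study mean estimation in $\mathbb R^p$ with equal noise levels, normalized so that an isolated agent has risk 1. The graph and the confidence values may depend on the true means, but not on the samples. Suppose that each agent could reach risk $\delta\le1/2$ with some convex combination of the local estimates. In the worst case over the means, the risk that the best graph can guarantee to every agent is then of order $\delta$ for $p\le 2$, and of order $\sqrt\delta$ for each fixed $p\ge3$. Uniformly over $p\ge3$, it equals $\min\{1,p\sqrt\delta\}$ up to a factor $O(\log^6(1/\delta))$. In high enough dimension, there are populations where averaging helps every agent by an arbitrarily large factor, while every graph leaves some agent with almost no gain.

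## 1 Introduction

An agent with little data can learn a better model by borrowing from other agents. Vanhaesebrouck, Bellet and Tommasi (2017) proposed two decentralized ways of doing so, *model propagation* and *collaborative learning*. Both penalize the differences between neighboring models in a weighted similarity graph. Their algorithms converge to the minimizers of these objectives, so the final accuracy is decided by the graph and by the confidence placed in each agent. The authors left open how this accuracy depends on the graph, and proposed to develop methods for estimating the weights.

In this paper, we determine how far a better choice of weights can take the approach. We use the first task of their experiments, collaborative mean estimation, with $p$-dimensional means and equal noise levels. An oracle that knows the true means chooses the graph and the confidence values before the samples are drawn. Since each agent has its own objective, we measure the risk of the worst-off agent.

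Model propagation outputs convex combinations of the local estimates, so we compare it with the best convex combinations. Suppose that these divide every agent's risk by at least $1/\delta$, with $\delta\le 1/2$. Let $\mathcal R_p(\delta)$ be the relative risk that model propagation can then guarantee over the best graph.

Our contribution is to determine this quantity in every dimension.

| Dimension | $\mathcal R_p(\delta)$ |
|---|---|
| $p\le2$ | $\Theta(\delta)$ |
| fixed $p\ge3$ | $\Theta(\sqrt\delta)$ |
| all $p\ge3$ | $\min\{1,p\sqrt\delta\}$, up to a factor $O(\log^6(1/\delta))$ |
| $p\to\infty$, with $\delta$ fixed | tends to $1$, the risk without collaboration |

Thus, when collaboration is worth an $N$-fold increase in data, three parameters are enough to limit the guarantee of model propagation to a factor of order $\sqrt N$. The square root appears because an agent can only dilute its own noise by propagating over many hops, and bias accumulates along them. The factor $p$ comes from the symmetry of the weights. The populations that attain these bounds are very large and have widely spread means. We also give a bounded example with a gap polynomial in the number of agents, and a high-dimensional example where the square-root loss holds for the average risk.

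Section 2 defines the problem and reviews earlier work. Section 3 gives the lower bounds and Section 4 the matching upper bounds. Section 5 presents the two further examples, and Section 6 concludes. The appendices contain all proofs not given in full in the text.

## 2 Preliminaries

### 2.1 Notations and Problem Setting

A *population* is a list of $n\ge2$ target means $x_1,\dots,x_n\in\mathbb R^p$, with repetitions allowed, stacked as the rows of $X$. Agent $i$ holds a *solitary model* $\theta_i^{sol}$, its local sample mean. The solitary models are independent, with $\mathbb E\,\theta_i^{sol}=x_i$ and $\mathbb E\|\theta_i^{sol}-x_i\|^2=1$. Norms are Euclidean unless indicated.

For a row-stochastic matrix $A$, the estimator $A\Theta^{sol}$ gives agent $i$ the mean squared error
$$R_i(A)=\|(AX)_i-x_i\|^2+\sum_jA_{ij}^2 .$$
The two terms are the squared bias and the variance. We write $R(A)=\max_iR_i(A)$, and our benchmark is $R_{avg}(X)=\min_AR(A)$.

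**Model propagation.** Let $W$ be the symmetric nonnegative weight matrix of a connected graph, with zero diagonal. Let $D$ be its degree matrix, $L=D-W$ and $P=D^{-1}W$. Given confidence values $c_i\in(0,1]$ and a parameter $\mu>0$, model propagation minimizes
$$\sum_{i<j}W_{ij}\|\theta_i-\theta_j\|^2+\sum_i\gamma_i\|\theta_i-\theta_i^{sol}\|^2,\qquad\gamma_i=\mu D_{ii}c_i. \tag{1}$$
Every positive vector $\gamma$ can be obtained in this way. With the quadratic loss, the collaborative learning objective also has the form (1), up to an additive constant. All our lower bounds therefore apply to it.

With $\Gamma=\operatorname{diag}(\gamma)$, the minimizer of (1) is $K\Theta^{sol}$, where $K=(\Gamma+L)^{-1}\Gamma$. Put $\kappa_i=\gamma_i/(\gamma_i+D_{ii})$. The rows of $K$ satisfy
$$K_{i\cdot}=\kappa_ie_i^\top+(1-\kappa_i)\sum_jP_{ij}K_{j\cdot}. \tag{2}$$
So $K_{i\cdot}$ is the law of the endpoint of a walk that starts at $i$, stops at each visited agent $j$ with probability $\kappa_j$, and otherwise moves according to $P$. Write $U=KX$, with rows $u_i$. Then
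$$\|u_i-x_i\|\le\sqrt{R(K)},\qquad\kappa_i\le K_{ii}\le\sqrt{R(K)}. \tag{3}$$

We define $R_{MP}(X)=\inf_{W,\gamma}R(K)$ and, for $\delta\in(0,1/2]$,
$$\mathcal R_p(\delta)=\sup\{R_{MP}(X):\ X\text{ is a population in }\mathbb R^p\text{ with }R_{avg}(X)\le\delta\}.$$
We assume $\delta\in(0,1/2]$ throughout. The function $\mathcal R_p(\delta)$ is nondecreasing in $p$. It is at most $1$, as one sees by letting all $\gamma_i$ tend to infinity. It is at least $\delta/2$, as one sees from $\lceil1/\delta\rceil$ agents with a common target.

Here $W$ and $\gamma$ are deterministic. If they are estimated from auxiliary information or from a separate sample, our lower bounds hold conditionally on them.

### 2.2 Related Work

Objective (1) extends label propagation (Zhou et al., 2004). For mean estimation it has the form of the multi-task averaging estimator of Feldman, Gupta and Frigyik (2012), which is the closest earlier work. They show that its outputs are convex combinations of the local means and that it includes classical shrinkage estimators. They find the optimal weight for two tasks, and use restricted families of weights for more tasks. General convex combinations are studied by Marienwald et al. (2021) and Blanchard et al. (2024). Even et al. (2022) prove that weighted averaging of gradients is optimal under known bounds on the dissimilarities. These works do not compare the best graph with the best convex combinations.

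The error of graph-regularized learning on a given graph is analyzed by Nassif et al. (2020) and Schnoor et al. (2026). Zantedeschi et al. (2020) learn the graph together with the models. In nonparametric regression, Sadhanala et al. (2016) and Green et al. (2021) give evidence that Laplacian smoothing is suboptimal on grids and neighborhood graphs of large dimension. Our lower bounds hold for all graphs and all confidence values at once. We know of no earlier determination of $\mathcal R_p(\delta)$ for $p\ge2$.

Several of our tools have known origins. Lemma 1 adapts the duality between equilibrium stresses and expansive motions in rigidity theory (Connelly et al., 2003). The encoding of words in Appendix B is a variant of a standard dyadic construction of tree codes, a notion due to Schulman (1996). Appendix C uses the sparsemax map (Martins and Astudillo, 2016). It obtains symmetric weights from the divergence theorem in a dual space, as is done for discrete Laplacians (Wardetzky et al., 2007) and for polytopes (Izmestiev, 2010).

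## 3 Lower Bounds

We first show that the square-root loss occurs in dimension three. We then show that it grows almost linearly with the dimension.

### 3.1 Three Parameters

**Theorem 1** (Square-root loss). *There is a population in $\mathbb R^3$ with $R_{avg}(X)\le\delta$ and $R_{MP}(X)\ge\sqrt\delta/23$. The lower bound holds for every matrix $K$ of the form (2), even if $W$ is not symmetric.*

*Sketch of proof.* The agents form a tree in which each node has about $2/\delta$ children. In the first two coordinates, a node is the exact average of its children. The third coordinate increases by about $\sqrt\delta$ per level. We place the tree in the plane so that a walk with bounded bias must move downward at almost every step. By (3), risk $R$ requires about $1/\sqrt R$ steps. The squared bias is then about $\delta/R$, which forces $R\gtrsim\sqrt\delta$. Appendix A gives the full proof. ∎

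### 3.2 High Dimension

To exploit the symmetry of $W$, we look for a bounded vector field that moves every pair of targets apart.

**Lemma 1** (Expansive fields). *Let $\Lambda>0$ and $\beta\in(0,1]$. Suppose that vectors $F_1,\dots,F_n$ of norm at most $1$ satisfy*
$$\langle F_i-F_j,x_i-x_j\rangle\ge\Lambda+2\beta\|F_i-F_j\|\qquad\text{for all }i\ne j.$$
*Then $R_{MP}(X)\ge\min\{\beta^2,\Lambda/(\Lambda+4)\}$.*

*Proof.* Suppose that $R=R(K)\le\beta^2$. By (3), $\langle F_i-F_j,u_i-u_j\rangle\ge\Lambda$ for $i\ne j$. Since $W$ is symmetric and $LU=\Gamma(X-U)$,
$$\frac\Lambda2\sum_iD_{ii}\le\sum_{i<j}W_{ij}\langle F_i-F_j,u_i-u_j\rangle=\sum_i\gamma_i\langle F_i,x_i-u_i\rangle\le\sqrt R\sum_i\gamma_i .$$
So some agent has $D_{ii}/\gamma_i\le2\sqrt R/\Lambda$. For this agent, $\kappa_i\le\sqrt R$ gives $1\le\sqrt R+2R/\Lambda$. Using $\sqrt R\le(1+R)/2$, we obtain $R\ge\Lambda/(\Lambda+4)$. ∎

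**Theorem 2** (Dependence on the dimension). *There is an absolute constant $c_0>0$ such that, for all $p\ge3$,*
$$\mathcal R_p(\delta)\ge\frac{\Lambda}{\Lambda+4},\qquad\text{where }\ \Lambda=\frac{c_0\,p\sqrt\delta}{\log^6(p/\delta)}.$$
*In particular, $\mathcal R_p(\delta)\to1$ as $p\to\infty$ with $\delta$ fixed.*

*Sketch of proof.* The population is a union of trees of depth $\ell\approx p$, up to logarithmic factors. The leaves of each tree lead to the roots of other trees. Each agent averages its successors, with bias about $\sqrt\delta$. We construct a field for which every pair of agents separates by about $\ell\sqrt\delta$, the bias accumulated over a whole tree. Within a tree, a tree code provides this separation. Between trees, that part of the field can be contracting, in proportion to the $\ell_\infty$ distance between the roots. We compensate with extra coordinates that record past positions at every dyadic time scale. Lemma 1 then applies. Appendix B gives the full proof. ∎

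## 4 Upper Bounds

We now construct graphs that match these lower bounds. We use only one consequence of the assumption $R_{avg}(X)\le\delta$: in every direction, many targets are nearly extreme.

**Lemma 2** (Populated caps). *If $R_{avg}(X)\le\delta$ and $\|\xi\|\le1$, then at least $1/(4\delta)$ agents $j$ satisfy $\langle\xi,x_j\rangle\ge\max_i\langle\xi,x_i\rangle-2\sqrt\delta$.*

*Proof.* Let $R(A)\le\delta$, let $i$ attain the maximum, and let $S$ be the set of agents in question. The numbers $\langle\xi,x_i-x_j\rangle$ are nonnegative, and their mean under $A_{i\cdot}$ is at most $\sqrt\delta$. Markov's inequality gives $\sum_{j\in S}A_{ij}\ge1/2$. The Cauchy–Schwarz inequality then gives $1/4\le|S|\delta$. ∎

### 4.1 Arbitrary Dimension

**Theorem 3** (Guarantee for the best graph). *Let $X$ be a population in $\mathbb R^p$ with $R_{avg}(X)\le\delta$.*

*(a) There is a symmetric matrix with positive entries whose row normalization $Q$ satisfies $R(Q)\le(16p^2+8)\delta$.*

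*(b) We have $R_{MP}(X)\le8p\sqrt\delta+8\delta$.*

*Sketch of proof.* For each $\xi$ in the unit ball, we join by a clique the agents whose score $\langle\xi,x_i\rangle$ exceeds a suitable threshold. We then integrate these cliques over $\xi$. The bias that a clique causes to an agent is a gradient with respect to $\xi$. The divergence theorem bounds its integral, and the factor $p$ is the ratio of surface to volume for the unit ball. Appendix C gives the full proof. ∎

Part (a) locates the loss in Theorem 1. On that population, one round of neighbor averaging over an undirected graph achieves risk $O(\delta)$. The loss comes from minimizing (1).

### 4.2 Two Parameters

Dimension three in Theorem 1 cannot be lowered.

**Theorem 4** (No loss in the plane). *There is an absolute constant $C_0$ such that every population in $\mathbb R^2$ with $R_{avg}(X)\le\delta$ has $R_{MP}(X)\le C_0\delta$.*

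*Sketch of proof.* We join the agents near the boundary of the convex hull in a cycle, and adapt their confidence values to the local density of agents. By Lemma 2, an arc that carries few agents is almost straight. The walk can therefore spread over about $1/\delta$ agents with bias $O(\sqrt\delta)$. The other agents interpolate the models on the cycle. Appendix D gives the full proof. ∎

Theorems 1–4 give the table of Section 1. For its third row, $\log(p/\delta)=O(\log(1/\delta))$ when $p\le3/\delta$, and larger $p$ is covered by monotonicity.

## 5 Further Examples

### 5.1 A Bounded Population

A gap already appears when the targets form a regular grid on a torus.

**Proposition 1** (Grid). *Let $d\ge5$, $q\ge6$ and $n=q^d$. For $k\in\mathbb Z_q^d$, let $x_k=d^{-1/2}(e^{2\pi\mathrm ik_1/q},\dots,e^{2\pi\mathrm ik_d/q})$, a unit vector in $\mathbb C^d=\mathbb R^{2d}$. Then*
$$R_{avg}(X)\le400\,n^{-4/(d+4)}\qquad\text{and}\qquad R_{MP}(X)\ge n^{-2/d}/d .$$

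*Proof.* Let $r=\lfloor q^{4/(d+4)}\rfloor$, so that $2r+1\le q$. Agent $k$ averages the box $k+\{-r,\dots,r\}^d$. Its bias is at most $2\pi^2r^2/q^2$ and its variance is $(2r+1)^{-d}$, which gives the first bound. Distinct targets are at distance at least $h=4/(q\sqrt d)$. Lemma 1 with $F_k=x_k$, $\Lambda=h^2/2$ and $\beta=h/4$ gives $R_{MP}(X)\ge h^2/16$. ∎

Since $4/(d+4)>2/d$, the ratio of the two risks grows polynomially in $n$.

### 5.2 Average Risk

When the dimension is unrestricted, the square-root loss persists if we average over agents.

**Proposition 2** (Average risk). *There is a population, in a dimension depending on $\delta$, such that $R_{avg}(X)\le\delta$ and $\frac1n\sum_iR_i(K)\ge\sqrt\delta/600$ for all $W$ and $\gamma$.*

The proof is in Appendix E.

## 6 Conclusion

For mean estimation with equal noise levels, we determined what the best fixed similarity graph can guarantee to every agent. It matches the best convex combinations up to a constant in the plane. From dimension three on, its worst-case guarantee is $\min\{1,p\sqrt\delta\}$ up to logarithmic factors. Improving on this requires a different objective, or weights that depend on the training samples themselves, which our results do not cover. It remains open to remove the logarithmic factors and to find the worst-case gap as a function of the number of agents.

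## References

- Blanchard, G., Fermanian, J.-B., and Marienwald, H. (2024). Estimation of multiple mean vectors in high dimension. arXiv:2403.15038.
- Connelly, R., Demaine, E., and Rote, G. (2003). Straightening polygonal arcs and convexifying polygonal cycles. *Discrete & Computational Geometry*.
- Even, M., Massoulié, L., and Scaman, K. (2022). Sample optimality and all-for-all strategies in personalized federated and collaborative learning. arXiv:2201.13097.
- Feldman, S., Gupta, M., and Frigyik, B. (2012). Multi-task averaging. arXiv:1107.4390.
- Green, A., Balakrishnan, S., and Tibshirani, R. (2021). Minimax optimal regression over Sobolev spaces via Laplacian regularization on neighborhood graphs. arXiv:2106.01529.
- Izmestiev, I. (2010). The Colin de Verdière number and graphs of polytopes. *Israel Journal of Mathematics*.
- Marienwald, H., Fermanian, J.-B., and Blanchard, G. (2021). High-dimensional multi-task averaging and application to kernel mean embedding. arXiv:2011.06794.
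- Martins, A. and Astudillo, R. (2016). From softmax to sparsemax: a sparse model of attention and multi-label classification. *ICML*.
- Nassif, R., Vlaski, S., Richard, C., and Sayed, A. (2020). Learning over multitask graphs, Part II: performance analysis. arXiv:1805.08547.
- Sadhanala, V., Wang, Y.-X., and Tibshirani, R. (2016). Total variation classes beyond 1d: minimax rates, and the limitations of linear smoothers. arXiv:1605.08400.
- Schnoor, E., Tiomoko, M., and Jung, A. (2026). A large-dimensional analysis of least-squares federated learning via generalized total variation minimization. arXiv:2610.20075.
- Schulman, L. (1996). Coding for interactive communication. *IEEE Transactions on Information Theory*.
- Vanhaesebrouck, P., Bellet, A., and Tommasi, M. (2017). Decentralized collaborative learning of personalized models over networks. *AISTATS*. arXiv:1610.05202.
- Wardetzky, M., Mathur, S., Kälberer, F., and Grinspun, E. (2007). Discrete Laplace operators: no free lunch. *Symposium on Geometry Processing*.
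- Zantedeschi, V., Bellet, A., and Tommasi, M. (2020). Fully decentralized joint learning of personalized models and collaboration graphs. arXiv:1901.08460.
- Zhou, D., Bousquet, O., Lal, T., Weston, J., and Schölkopf, B. (2004). Learning with local and global consistency. *NIPS*.

## Appendix A. Proof of Theorem 1

Put $\epsilon=\sqrt{\delta/2}$, $N=\lceil2/\delta\rceil$, $\ell=\lceil\epsilon^{-1/2}\rceil\le2\epsilon^{-1/2}$ and $\eta=1/(96\ell)$. Choose an integer $H>N$ with $N/(H-1)\le\sqrt\eta$.

**The population.** Consider the tree of words $v$ of length $|v|\le\ell$ over $\{1,\dots,N\}$, and let $t_v=\sum_{j\le|v|}v_jH^{\ell-j}$. For a leaf $w$, set $y_w=s(t_w,t_w^2)$, with $s$ to be chosen below. For any other word $v$, let $y_v$ be the average of $y$ over its children. Each internal word carries one agent, and each leaf carries $N$ agents. The target at $v$ is $x_v=(y_v,\epsilon|v|)$.

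An internal agent can average one agent from each child, and a leaf agent can average the agents of its leaf. So $R_{avg}(X)\le\epsilon^2+1/N\le\delta$.

**Separating a subtree.** Fix an internal word $v$. There is an affine function $g_v$ of the first two coordinates such that, for every leaf $w$,
$$g_v(x_w)=\Big(\frac{t_w-t_v}{H^{\ell-|v|}}\Big)^2 .$$
The fraction is an integer plus a number in $[0,\sqrt\eta]$. The integer is zero exactly when $v$ is a prefix of $w$. So $g_v\le\eta$ on the leaves below $v$, and $g_v\ge1/2$ on the other leaves.

If a word $w$ is outside the subtree of $v$, at least half of its leaves are outside that subtree. Averaging over leaves gives
$$g_v(x_v)\le\eta,\qquad g_v(x_w)\ge0\ \text{ for all }w,\qquad g_v(x_w)\ge\tfrac14\ \text{ outside the subtree of }v.$$
We choose $s$ so large that every $g_v$ is $\eta$-Lipschitz.

**The lower bound.** Suppose that $R(K)\le\epsilon/16$. By (3), all biases are at most $\sqrt\epsilon/4\le1$, and $\kappa_v\le\sqrt\epsilon/4\le1/(2\ell)$. By (2),
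$$u_v=\kappa_vx_v+(1-\kappa_v)\sum_wP_{vw}u_w ,\tag{4}$$
where the sum is over agents. For an internal $v$, let $\beta_v$ be the total coefficient in (4) of the agents outside its subtree. Applying $g_v$ to (4) gives $2\eta\ge\beta_v/4-\eta$, so $\beta_v\le1/(8\ell)$. Since $P_{vv}=0$, the strict descendants of $v$ have total coefficient at least $1-5/(8\ell)$.

Let $\phi_v\ge0$ be the third coordinate of $u_v$. By (4), every internal $v$ has a strict descendant $w$ with $\phi_v\ge(1-5/(8\ell))\phi_w$. Every leaf agent has $\phi_w\ge\epsilon\ell-\sqrt\epsilon/4\ge\frac34\sqrt\epsilon$. Descending from the root in at most $\ell$ steps, we get
$$\phi_{\rm root}\ge\Big(1-\frac5{8\ell}\Big)^{\ell}\,\frac34\sqrt\epsilon\ge\frac9{32}\sqrt\epsilon>\frac{\sqrt\epsilon}4 .$$
This contradicts the bound on the bias of the root. Hence $R(K)>\epsilon/16\ge\sqrt\delta/23$. The argument did not use the symmetry of $W$. ∎

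## Appendix B. Proof of Theorem 2

We use one standard fact about codes. For every $k\ge2$, there are $k$ vectors in $\{\pm1\}^q$, with $q=O(\log k)$, whose pairwise inner products are at most $q/2$ in absolute value. Random vectors have this property with positive probability, by Hoeffding's inequality and a union bound.

Fix a depth $\ell=2^b$ with $b\ge1$, and let $N=\lceil1/\delta\rceil$.

### B.1 Encoding a tree

We consider words of length at most $\ell$ over the alphabet $\mathcal A=\{\pm1,\dots,\pm N\}$. For each dyadic interval $I\subseteq\{1,\dots,\ell\}$, choose a map $C_I:\mathcal A^I\to\{\pm1\}^{q_I}$, with $q_I=O(|I|\log N)$, that has two properties:

- negating the last letter negates the image;
- distinct words have images that differ in at least $q_I/4$ coordinates.

To obtain it, apply the fact above to the words whose last letter is positive, and extend by the first property. Let $m=\sum_Iq_I=O(\ell b\log N)$.

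For a word $w$ of length $k$, we define vectors $o(w),f(w)\in\mathbb R^m$, with one block for each $I$.

- Block $I$ of $o(w)$ is $C_I(w_I)$ if $I\subseteq\{1,\dots,k\}$, and zero otherwise.
- Block $I$ of $f(w)$ is $C_I(w_I)/q_I$ if $I$ is a maximal dyadic interval in $\{1,\dots,k\}$, and zero otherwise.

For words $w,w'$ of length less than $\ell$, we have $\|f(w)\|\le\|f(w)\|_1\le b$ and the following two properties.

**(T1)** The vectors $o(wz)$, $z\in\mathcal A$, are distinct. For a uniform letter $z$, each coordinate of $o(wz)-o(w)$ is either identically zero or uniform on $\{\pm1\}$.

**(T2)** Each term $f_j(w)\,(o_j(w)-o_j(w'))$ is nonnegative. If $w$ is not a prefix of $w'$, the sum of these terms is at least $1/2$.

For (T1), the blocks that change are those of the intervals ending at the new letter, so the two properties of $C_I$ apply. For (T2), a nonzero $f_j(w)$ has the sign of $o_j(w)\in\{\pm1\}$, which gives nonnegativity. If $w$ is not a prefix of $w'$, some maximal interval $I$ of $w$ either extends beyond the length of $w'$ or has $w_I\ne w'_I$. Its block contributes $1$ in the first case, and at least $1/2$ in the second.

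### B.2 Registers

The next lemma lets us store any label in a unit vector while barely changing the mean of that vector.

**Lemma 3** (Registers). *Let $\Sigma$ be a finite set with $|\Sigma|\ge2$, and let $\eta\in(0,1/2]$. There are disjoint finite sets $\mathcal V_\sigma$, $\sigma\in\Sigma$, of unit vectors in dimension $O(\log|\Sigma|)$ such that:*

*(i) distinct points of $\bigcup_\sigma\mathcal V_\sigma$ are at distance at least $\eta/8$;*

*(ii) the convex hull of each $\mathcal V_\sigma$ contains the centered ball of radius $1-\eta^2$.*

*Proof.* Take unit vectors $z_\sigma\in\mathbb R^q$ at pairwise distance at least $1$, with $q=O(\log|\Sigma|)$. Let $\mathcal N$ be a maximal $\eta$-separated subset of the unit sphere of $\mathbb R^{q+1}$. For $u\in\mathcal N$, let $O_u$ be a linear isometry from $\mathbb R^q$ onto $u^\perp$. Set
$$\mathcal V_\sigma=\{\cos(\eta/4)\,u+\sin(\eta/4)\,O_uz_\sigma:\ u\in\mathcal N\}.$$
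Each point is within $\eta/4$ of its $u$. Points with different $u$ are thus at distance at least $\eta/2$. Points with the same $u$ and different $\sigma$ are at distance at least $\sin(\eta/4)\ge\eta/8$. This proves (i).

Every unit vector is within $5\eta/4$ of a point of $\mathcal V_\sigma$, and has inner product at least $1-\eta^2$ with that point. Comparing support functions proves (ii). ∎

### B.3 The population

Let $a=32\ell$, and let $J=2^s\ge8$ be the least power of two with $J\ge2\pi a\sqrt{m/\delta}$. Put
$$\omega=\frac{\ell\sqrt\delta}{2\sqrt{s+1}},\qquad\eta=\min\Big\{\frac12,\frac\omega{64}\Big\},\qquad\rho=\frac\omega{\eta^2}.$$
Then $\rho\eta\ge64$. Apply Lemma 3 with $\Sigma=\mathbb Z_J^m\times\mathbb Z_J$. We call $\sigma$ the *label* of the points of $\mathcal V_\sigma$. Let $\operatorname{dist}$ denote the cyclic $\ell_\infty$ distance on $\mathbb Z_J^m$.

Consider a tuple $v=(v_0,\dots,v_s)$ of points of $\bigcup_\sigma\mathcal V_\sigma$, with labels $(h_r,t_r)$. We call $h=h_0$ its *position* and $t=t_0$ its *clock*. The tuple is a *hub* if
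$$\operatorname{dist}(h_r,h)\le(t\bmod2^r)\qquad\text{for }r=0,\dots,s. \tag{5}$$

The agents are the pairs $(v,w)$, where $v$ is a hub and $w$ is a word of length less than $\ell$. Put $\phi=2\pi(h+o(w))/J$. The target of $(v,w)$ has a *main block* in $\mathbb C^m=\mathbb R^{2m}$ and $s+1$ *register blocks*:
$$x^{\rm main}=\frac{aJ}{2\pi}\big(e^{\mathrm i\phi_j}\big)_{j\le m},\qquad x^{(r)}=2^r\rho\,\lambda_rv_r,\qquad\lambda_r=1-\eta^2\,\frac{(t\bmod2^r)+|w|/\ell}{2^r}.$$
Note that $\lambda_r\in[3/4,1]$. The total dimension is $O(ms^2)$.

### B.4 Averaging has risk at most $\delta$

We define $A$ as a random transition from $(v,w)$. Draw a uniform letter $z$. If $|w|+1<\ell$, move to $(v,wz)$.

Otherwise, put $h'=h+o(wz)$ and $t'=t+1$, and move to the empty word at a hub $v'$ defined as follows.

- If $2^r$ divides $t'$, draw $v'_r\in\mathcal V_{(h',t')}$ with mean $(1-\eta^2)v_r$. This is possible by Lemma 3(ii).
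- Otherwise, keep $v'_r=v_r$.

Register $0$ is always redrawn, so $v'$ has position $h'$ and clock $t'$. Condition (5) is preserved because $\operatorname{dist}(h,h')\le1$.

By (T1), different letters lead to different agents. The entries of $A$, and hence the variances, are thus at most $1/(2N)\le\delta/2$.

By (T1) again, the mean of each complex coordinate of the main block is multiplied by $1$ or by $\cos(2\pi/J)$. The squared bias in this block is at most $m(\pi a/J)^2\le\delta/4$.

In register $r$, the next value of $\lambda_rv_r$ has mean $(\lambda_r-\eta^2/(2^r\ell))\,v_r$. This also holds when the register is redrawn, because then $\lambda_r-\eta^2/(2^r\ell)=1-\eta^2$ and the new factor is $1$. Each register therefore has bias $\omega/\ell$, and the squared biases of the registers sum to $\delta/4$. Hence $R(A)\le\delta$.

### B.5 An expansive field

Let $\zeta=\omega/(2^{13}ab)$, so that $\zeta b\le1$. Give the agent $(v,w)$ the vector $F$ with blocks
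$$F^{\rm main}=\zeta\big(\mathrm i\,f_j(w)\,e^{\mathrm i\phi_j}\big)_{j\le m},\qquad F^{(r)}=v_r .$$
Then $\|F^{\rm main}\|\le\zeta b$ and $\|F\|\le\sqrt{s+2}$. We claim that any two distinct agents $(v,w)$ and $(v',w')$ satisfy
$$\langle F-F',x-x'\rangle-2\|F-F'\|\ge\frac{\omega}{2^{16}b}. \tag{6}$$
The left side is at least the sum of the same expression over the blocks, so we bound each block's contribution.

**Register blocks.** If $v_r=v'_r$, the contribution is zero. Otherwise, let $e=\|v_r-v_r'\|\ge\eta/8$, so that $\rho e/4\ge2$. Since $v_r$ and $v_r'$ are unit vectors, the contribution is
$$2^r\rho\,\frac{\lambda_r+\lambda'_r}2\,e^2-2e\ \ge\ 2^r\rho\,\frac{e^2}2\ \ge\ \frac{2^r\omega}{128}. \tag{7}$$

**Main block.** The norm term is at least $-4\zeta b$. The inner product equals
$$\zeta\,\frac{aJ}{2\pi}\sum_j\Big[f_j(w)\sin(\phi_j-\phi'_j)+f_j(w')\sin(\phi'_j-\phi_j)\Big]. \tag{8}$$

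**Case 1: the same hub.** The registers contribute zero. The angles $\phi_j-\phi'_j=2\pi(o_j(w)-o_j(w'))/J$ lie in $[-\pi/2,\pi/2]$, where $\sin(y)/y\ge1/2$. At least one of $w,w'$ is not a prefix of the other. By (T2), the quantity (8) is therefore at least $\zeta a/4$. Since $a\ge32b$, the total is at least $\zeta a/8=\omega/(2^{16}b)$.

**Case 2: different hubs.** Let $d=\operatorname{dist}(h,h')$. Then $|\sin(\phi_j-\phi'_j)|\le2\pi(d+2)/J$, so the main block contributes at least
$$-2\zeta ab(d+2)-4\zeta b\ \ge\ -5\zeta ab(d+1)\ =\ -5\cdot2^{-13}\,\omega(d+1).$$

We show that the registers contribute at least $2^{-9}\omega(d+1)$. If $d=0$, this follows from (7), because some register differs. If $d\ge1$, let $r$ be the largest integer with $2^{r+1}\le d+1$. Then $0\le r\le s$ and $2^r\ge(d+1)/4$. By (5),
$$\operatorname{dist}(h_r,h'_r)\ge d-2(2^r-1)\ge1 .$$
So $v_r\ne v'_r$, and (7) gives the stated contribution. The total is at least $11\cdot2^{-13}\omega$. This proves (6).

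### B.6 Choice of the depth

Divide $F$ by $\sqrt{s+2}$. Lemma 1 with $\beta=1$ gives
$$R_{MP}(X)\ge\frac{\Lambda'}{\Lambda'+4},\qquad\Lambda'=\frac{\ell\sqrt\delta}{2^{17}\,b\,(s+2)}.$$

For $\ell\le p$, each of $b$, $s$ and $\log N$ is $O(\log(p/\delta))$. The dimension of the population is therefore at most $C_1\ell\log^4(p/\delta)$, for an absolute constant $C_1\ge1$.

If $p\ge2C_1\log^4(p/\delta)$, let $\ell$ be the largest power of two not exceeding $p/(C_1\log^4(p/\delta))$. The population then fits in $\mathbb R^p$, and $\Lambda'\ge\Lambda$ when $c_0$ is small enough.

Otherwise, $\Lambda\le2c_0C_1\sqrt\delta\le\sqrt\delta/23$ when $c_0$ is small enough, and Theorem 1 gives the result. ∎

## Appendix C. Proof of Theorem 3

Put $\epsilon=\sqrt\delta$, $M=1/(4\delta)$ and $T=2\epsilon M$. Let $B$ be the unit ball of $\mathbb R^p$.

**A threshold for each direction.** For $\xi\in\mathbb R^p$, let $\tau(\xi)$ be the unique number such that the quantities
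$$q_i(\xi)=(\langle\xi,x_i\rangle-\tau(\xi))_+$$
sum to $T$. Let $S_\xi=\{i:q_i(\xi)>0\}$ and $\Omega_i=\{\xi:i\in S_\xi\}$.

For $\xi\in B$, Lemma 2 gives $T\ge M(\max_iq_i(\xi)-2\epsilon)$. Hence
$$\max_iq_i(\xi)\le4\epsilon,\qquad|S_\xi|\ge\frac T{4\epsilon}=\frac1{8\delta}. \tag{9}$$

Every nonempty set $S$ of agents satisfies $\sum_{j\in S}(\langle\xi,x_j\rangle-\tau(\xi))\le T$, with equality for $S=S_\xi$. Thus
$$\tau(\xi)=\max_{S\ne\emptyset}\frac{\sum_{j\in S}\langle\xi,x_j\rangle-T}{|S|}.$$
So $\tau$ is convex and piecewise affine, and each $\Omega_i$ is open and convex. Each $\Omega_i$ contains $0$, because $\tau(0)=-T/n$. Wherever $\tau$ is differentiable, its gradient is the mean of the targets in $S_\xi$. Consequently, almost everywhere,
$$\nabla q_i(\xi)=\mathbf 1[i\in S_\xi]\,\frac1{|S_\xi|}\sum_{j\in S_\xi}(x_i-x_j). \tag{10}$$

**Proof of (a).** For all $i,j$, including $i=j$, define
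$$\widetilde W_{ij}=\int_B\frac{\mathbf 1[i,j\in S_\xi]}{|S_\xi|}\,d\xi,\qquad d_i=\sum_j\widetilde W_{ij}=\operatorname{vol}(B\cap\Omega_i),\qquad Q_{ij}=\frac{\widetilde W_{ij}}{d_i}.$$
The matrix $\widetilde W$ is symmetric. Its entries are positive, because $S_\xi$ contains all agents when $\xi$ is near $0$. By (9), $Q_{ij}\le8\delta$, so all variances are at most $8\delta$.

By (10) and the divergence theorem for the Lipschitz function $q_i$,
$$d_i\big(x_i-(QX)_i\big)=\int_B\nabla q_i(\xi)\,d\xi=\int_{\partial B}q_i(\xi)\,\xi\,dS(\xi).$$
By (9), the right side has norm at most $4\epsilon\operatorname{area}(\partial B\cap\Omega_i)$.

The convex set $B\cap\Omega_i$ contains every segment from $0$ to a point of $\partial B\cap\Omega_i$. Therefore $\operatorname{area}(\partial B\cap\Omega_i)\le p\,d_i$. All biases of $Q$ are thus at most $4p\epsilon$, which proves (a).

**Proof of (b).** Let $W$ be the off-diagonal part of $\widetilde W$, and let $\gamma_i=\nu d_i$ for some $\nu>0$. Then $L=\operatorname{diag}(d)(I-Q)$. With $\alpha=1/(1+\nu)$,
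$$K=(1-\alpha)\sum_{k\ge0}\alpha^kQ^k .$$
Since $Q$ is stochastic, telescoping shows that the biases of $Q^k$ are at most $4p\epsilon k$. The biases of $K$ are therefore at most $4p\epsilon/\nu$.

Row $i$ of $K$ has the form $(1-\alpha)e_i+\alpha z$, where $z$ is a probability vector with entries at most $8\delta$. Its squared norm is at most $(1-\alpha)^2+8\delta\le\nu^2+8\delta$. Hence
$$R(K)\le\frac{16p^2\epsilon^2}{\nu^2}+\nu^2+8\delta .$$
Taking $\nu^2=4p\epsilon$ proves (b). ∎

## Appendix D. Proof of Theorem 4

Put $\epsilon=\sqrt\delta$, $M=1/(4\delta)$ and $k=\lfloor M/5\rfloor$. If $k<2$, then $\delta>1/40$ and the bound $R_{MP}(X)\le1$ suffices. So assume $k\ge2$, in which case $k\ge M/10$.

### D.1 Agents near the boundary

Choose a compact strictly convex body $\mathcal K$ that contains the convex hull of the targets and lies within distance $\epsilon$ of it. Call agent $i$ *outer* if $x_i$ is within $3\epsilon$ of $\partial\mathcal K$. Give the outer agents distinct points $y_i\in\partial\mathcal K$ with $\|y_i-x_i\|\le4\epsilon$, and number them in cyclic order.

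For each unit vector $\xi$, the agents provided by Lemma 2 are outer. There are at least $M$ of them, and they satisfy $\langle\xi,y_j\rangle\ge\max_{y\in\mathcal K}\langle\xi,y\rangle-7\epsilon$. Comparing support functions gives the following property.

**(P)** If fewer than $M$ outer agents are deleted, every point of $\mathcal K$ is within $7\epsilon$ of the convex hull of the remaining $y_j$.

A *window* is a run of $4k+1\le M$ consecutive outer agents $a,\dots,b$. Let $s_j$ be the arc length from $y_a$ to $y_j$ along the window, and let $S=s_b$. We claim that
$$\Big\|y_j-y_a-\frac{s_j}S(y_b-y_a)\Big\|\le45\epsilon\qquad\text{for all }j\text{ in the window}. \tag{11}$$

Delete the interior agents of the window. By (P), each point of its arc is joined by a segment of length at most $7\epsilon$ to a point of $\mathcal K$ on or beyond the line $y_ay_b$. This segment meets the chord $[y_a,y_b]$. So the arc lies in the $7\epsilon$-neighborhood of the chord. Perimeter is monotone under inclusion of convex sets, which gives $S-\|y_b-y_a\|\le14\pi\epsilon$.

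Along the arc, arc length minus displacement in the direction of the chord is nondecreasing, and goes from $0$ to $S-\|y_b-y_a\|$. The component of the vector in (11) along the chord is therefore at most $14\pi\epsilon$ in absolute value. Its orthogonal component is at most $7\epsilon$. This proves (11).

### D.2 The cycle and its variance

We first run model propagation on the outer agents alone. Join consecutive agents by an edge whose weight is the inverse of the arc length between them. Let $r_j>0$ be the smallest radius such that at least $k$ outer agents, including $j$, are within arc distance $r_j$ of $y_j$. Set $\gamma_j=1/(kr_j)$.

Every agent $l$ within arc distance $r_j$ of $y_j$ has $r_l\le2r_j$. The values $\gamma_l$ of these agents thus sum to at least $1/(2r_j)$. Let $g$ be a vector with $g_j=1$, and let $t$ be the minimum of $|g_l|$ over these agents. The Cauchy–Schwarz inequality along the arc to a minimizer gives
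$$g^\top(\Gamma+L)g\ge\frac{t^2}{2r_j}+\frac{(1-t)^2}{r_j}\ge\frac1{3r_j}.$$
Hence $((\Gamma+L)^{-1})_{jj}\le3r_j$, and $K_{jj}\le3/k$.

A walk must visit $j$ in order to stop there, so $K_{ij}\le K_{jj}$. All entries of $K$ are therefore at most $3/k\le120\delta$.

### D.3 Bias on the cycle

Fix a unit vector $\xi$. Put $g_j=\langle\xi,y_j\rangle$ and $e=g-Kg$, so that $(\Gamma+L)e=Lg$. Let $E=\max_j|e_j|$ be attained at $i$, and take the window centered at $i$.

On this window, let $z$ be the difference between $g$ and the affine function of $s_j$ that agrees with $g$ at both ends. Then $z$ vanishes at the ends, and $|z_j|\le45\epsilon$ by (11). At interior agents, $L$ annihilates affine functions of $s_j$, so $(\Gamma+L)(e-z)=-\Gamma z$ there.

Let $\psi$ vanish at the ends and solve $(\Gamma+L)\psi=\Gamma\mathbf 1$ at interior agents. The maximum principle gives
$$0\le\psi\le1,\qquad|e-z|\le45\epsilon\,\psi+E(1-\psi).$$
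Evaluating at $i$, we get
$$E\psi_i\le45\epsilon(1+\psi_i). \tag{12}$$

It remains to bound $\psi_i$ from below. At interior agents, $L\psi=\Gamma(\mathbf 1-\psi)\ge0$. So $\psi$ is concave as a function of arc length, and
$$\psi_i=\sum_jG_{ij}\gamma_j(1-\psi_j).$$
Here $G\ge0$ is the Green function of the path, with $G_{ij}=s_i(S-s_j)/S$ for $j\ge i$.

After reversing the orientation if necessary, $s_i\ge S/2$. Let $i<j\le i+k$. The arc from $y_j$ to $y_b$ contains at least $k$ agents, so $r_j\le S-s_j$ and $G_{ij}\gamma_j\ge1/(2k)$. Concavity gives $\psi_j\le\psi_is_j/s_i\le2\psi_i$. Summing over these $k$ agents yields $\psi_i\ge(1-2\psi_i)/2$, that is, $\psi_i\ge1/4$.

By (12), $E\le225\epsilon$. Since $\xi$ was arbitrary and $\|x_l-y_l\|\le4\epsilon$, every outer agent satisfies $\|(KX)_j-y_j\|\le229\epsilon$.

### D.4 The remaining agents

By (P), the target of each remaining agent $i$ is within $7\epsilon$ of a convex combination $\sum_ja_{ij}y_j$. Attach $i$ to the cycle with weights $W_{ij}=ta_{ij}$, and set $\gamma_i=t^2$. The resulting graph is connected.

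Let $t\to0$. All rows of $K$ are probability vectors, so equation (2) for the outer rows differs by $O(t)$ from the invertible system for the cycle alone. These rows converge to the rows studied above. By (2), the row of a remaining agent $i$ converges to $\sum_ja_{ij}K_{j\cdot}$.

In the limit, every bias is at most $236\epsilon$ and every entry is at most $120\delta$. Hence $R_{MP}(X)\le(236^2+120)\delta$. ∎

## Appendix E. Proof of Proposition 2

Put $\epsilon=\sqrt{\delta/2}\le1/2$, $N=\lceil\epsilon^{-2}\rceil$ and $k=\lceil\epsilon^{-1/2}\rceil$. Then $k\le N/2$ and $\epsilon k^2\le4$.

**The population.** Consider nodes $v=(t,\xi)$, with layer $t=t_v\in\{0,\dots,N\}$ and $\xi\in\mathbb Z_{2N}^N$. For $t<N$, the *forward walk* moves from $(t,\xi)$ to $(t+1,\xi+ze_{t+1})$, where $z$ is uniform in $\{1,\dots,N\}$.

Let $y_v$ be the law of the final value of $\xi$ for the walk started at $v$, viewed as a vector. It is uniform on the box whose $j$-th side is $\{\xi_j\}$ for $j\le t$, and $\xi_j+\{1,\dots,N\}$ for $j>t$.

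Nodes in the last layer carry $N$ agents, and other nodes carry one, so $n=2N(2N)^N$. The target at $v$ is $x_v=(sy_v,\epsilon t_v)$, for a large $s$. Averaging over successors, or over copies in the last layer, gives $R_{avg}(X)\le\epsilon^2+1/N\le\delta$.

Let $\bar R=\frac1n\sum_iR_i(K)$. We may assume that $\bar R\le1$, so that all biases are at most $\sqrt n$. With $Y$ denoting the matrix with rows $y_v$, we then have $(KY)_v=y_v+o(1)$. Here and below, $o(1)$ refers to $s\to\infty$ and is uniform in $W$ and $\gamma$.

**Comparison with the forward walk.** Let $v,w$ be in layers less than $N$, and let $g_{vw}$ be the probability that the forward walk from $v$ visits $w$. The box of $w$ is contained in that of $v$ exactly when $g_{vw}>0$. In that case $g_{vw}$ is the ratio of their sizes. So there is always a coordinate $c$ with $y_w(c)\ge N^{-N}$ and $y_v(c)=g_{vw}y_w(c)$.

Let $h_{vw}$ be the probability that the stopped walk of (2), started at $v$, visits $w$. The Markov property gives $K_{vw}=h_{vw}K_{ww}$, and $K_{v\cdot}\ge h_{vw}K_{w\cdot}$ entrywise. Multiplying this inequality by the nonnegative column $c$ of $Y$ gives $h_{vw}\le g_{vw}+o(1)$. Hence
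$$K_{vw}\le g_{vw}K_{ww}+o(1). \tag{13}$$

**Averaging over agents.** Let $V_0$ be the set of agents in layers at most $N-k$, so that $|V_0|\ge n/4$. For $v\in V_0$, put $m_v=\sum_{w:\,t_w<t_v+k}K_{vw}$.

The sum of $g_{vw}$ over the nodes $v$ of layer $t$ is $1$ if $t\le t_w$, and $0$ otherwise. By (13) and the Cauchy–Schwarz inequality,
$$\frac1{|V_0|}\sum_{v\in V_0}m_v\le\frac{4k}n\sum_wK_{ww}+o(1)\le4k\sqrt{\bar R}+o(1).$$

By (13), row $v$ puts mass $o(1)$ on layers before $t_v$. The bias of $v$ in the last coordinate is therefore at least $\epsilon k(1-m_v)-o(1)$. The average bias over $V_0$ is at most $2\sqrt{\bar R}$. Combining these bounds gives
$$(2+4\epsilon k^2)\sqrt{\bar R}\ge\epsilon k-o(1),$$
so $\sqrt{\bar R}\ge\sqrt\epsilon/18-o(1)$. For $s$ large enough, $\bar R\ge\epsilon/400\ge\sqrt\delta/600$. ∎
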